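# Identification of Radial Distribution Networks with Uniform R/X Ratio under Correlated Demands and Hidden Common Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the reconstruction of a radial distribution network with $n$ buses from voltage magnitudes, when the power injections are correlated in an unknown way. We assume a common R/X ratio and noiseless meters at all buses. Line losses are counted in the injections, which makes the model exact.

Our main result is a polynomial-time algorithm that recovers a single feeder whenever all pairwise *partial* correlations of the injections are below a small constant. This constant depends only on a known bound on the ratio between the residual fluctuations of adjacent buses, and not on size, degrees, or impedances. The condition admits hidden common factors of unlimited strength: a number linear in $n$ if they are evenly spread, and, with high probability, $n-O(\log n)$ if their loadings are isotropic Gaussian. For Gaussian injections that satisfy the condition with a margin, $n+O(\log n)$ independent snapshots suffice and $\Omega(n)$ are necessary.

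We also find the exact threshold on the canonical correlation between groups of injections, for an unknown number of feeders. If every bus has at least $\tau\le1$ times the standard deviation of its parent, the threshold is $\tau/2$.

## I. INTRODUCTION

Voltage regulation, reconfiguration, and the dispatch of distributed generators all rely on a map of the distribution grid, and this map is often missing or outdated. Bolognani, Bof, Michelotti, Muraro, and Schenato [1] showed how to infer it from voltage magnitudes alone. In a linearized radial grid with uniform R/X ratio and uncorrelated demands, the lines correspond to the negative entries of the inverse voltage covariance.

Real demands respond to the same weather and the same daily routines, and [1] leaves robustness to such correlation as a question for further work. The later methods surveyed in [2] use variances of voltage differences [3], mutual information [4], or conditional independence [5]. They relax other hypotheses of [1], but their guarantees still require uncorrelated or independent injections.

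The closest earlier result is due to Deka, Talukdar, Chertkov, and Salapaka [6]. They treat correlation as a perturbation of the inverse covariance, so the amount they tolerate depends on the line parameters. Correlation is also allowed in [7], provided that the injection covariance is known. Sparse plus low-rank decompositions [8] handle hidden factors, under incoherence conditions on the inverse covariance of the observed signals, which here involves the impedances. We know of no published guarantee for unknown correlated demands that is uniform in the size and in the impedances of the grid.

In this paper we show that the demands can be correlated arbitrarily strongly, as long as little correlation remains between any two of them once all the others are accounted for. For fully metered, noiseless, radial grids with uniform R/X ratio, we obtain the following results.

- **Partial correlations.** Suppose that the grid is a single feeder, and that the residual standard deviations of adjacent injections are within a known factor $\gamma$. If every partial correlation is at most $1/(2000\gamma^5)$ in absolute value, the topology can be computed in $O(n^4\log n)$ operations (Theorem 7). No sparsity, rank, or condition number bound is needed. The results on common factors and on the number of snapshots follow in Section V.

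- **An exact threshold.** Suppose instead that the number of feeders is unknown, and that the standard deviation of each injection is at least $\tau\le1$ times that of its parent. The topology is identifiable if weighted sums of disjoint groups of injections never have correlation above $\tau/2$. No larger bound suffices for all impedances (Theorem 15).

The first result is not a perturbation statement. The injection covariance may be almost singular, and the local tests that we use can then return false lines. The algorithm lets these errors occur and removes them in later rounds.

Sections II and III give the notation and the model. Section IV derives the main algorithm, Section V applies it to common factors and finite datasets, and Section VI establishes the threshold.

## II. MATHEMATICAL PRELIMINARIES AND NOTATION

Let $\mathcal G$ be a tree on $\{0\}\cup\mathcal V$, rooted at $0$, where $\mathcal V=\{1,\dots,n\}$ and $n\ge2$. Its nodes are called *buses* and its edges *lines*. We write $a\sim b$ for adjacent buses, and $\mathcal T_a$ for the set consisting of $a$ and its descendants. A child $h$ of the root is a *head*, and $\mathcal T_h$ is a *feeder*. An edge *leaves* a set if exactly one of its endpoints is in the set.

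The vector $1_Q\in\mathbb R^n$ is the indicator of $Q\subseteq\mathcal V$, and $1_v=1_{\{v\}}$. Given line weights $g_{ab}>0$, the reduced Laplacian $L$ is defined by
$$(Lx)_v=\sum_{a\sim v}g_{av}(x_v-x_a),\qquad v\in\mathcal V,\quad x_0:=0 .$$
Let $X=L^{-1}$. The entry $X_{ab}$ is the sum of $1/g_e$ over the lines common to the paths from $a$ and from $b$ to the root [2].

We denote the Euclidean norm by $\|x\|$. For $M\succ0$ we set $\|x\|_M^2=x^TMx$ and $\cos_M(x,y)=x^TMy/(\|x\|_M\|y\|_M)$.

For a covariance matrix $\Sigma\succ0$, let $\Omega=\Sigma^{-1}$, $\sigma_v=\sqrt{\Sigma_{vv}}$, and $\eta_v=\sqrt{\Omega_{vv}}$. Then $1/\eta_v$ is the residual standard deviation of variable $v$ after linear regression on all the others. We use two measures of dependence:
$$\mu(\Sigma)=\max_{a\ne b}\frac{|\Omega_{ab}|}{\eta_a\eta_b},\qquad \rho(\Sigma)=\max_{x,y}|\cos_\Sigma(x,y)|,$$
where $x,y$ range over nonzero vectors with disjoint supports. These are the largest partial correlation and the largest canonical correlation, respectively.

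## III. GRID MODEL

Bus $0$ is the point of common coupling (PCC). Bus $v$ has voltage phasor $u_v$ and injects the complex power $p_v+jq_v$. We keep the following hypothesis from [1].

**Assumption 1:** Every line $e$ has impedance $z_e=e^{j\theta}/g_e$, with $g_e>0$ and a common angle $\theta$.

For $v\in\mathcal V$, define the measured signal $\nu_v=\frac12(|u_v|^2-|u_0|^2)$ and the *injection*
$$w_v=p_v\cos\theta+q_v\sin\theta-\frac12\sum_{a\sim v}g_{av}|u_v-u_a|^2 .$$
The last term is half of the apparent power lost on the lines at $v$. The next identity is a rearrangement of the branch flow equations of Baran and Wu [9].

**Lemma 2:** Every solution of the AC power flow equations satisfies $L\nu=w$.

*Proof:* The power flow equation at $v$ reads $\bar u_v\sum_{a\sim v}g_{av}(u_v-u_a)=e^{j\theta}(p_v-jq_v)$. Take real parts, and use
$$\Re\big(\bar u_v(u_v-u_a)\big)=\tfrac12(|u_v|^2-|u_a|^2)+\tfrac12|u_v-u_a|^2.\qquad\blacksquare$$

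All statistical hypotheses below concern $w$. To first order the loss term vanishes, and the model becomes that of [1]. We assume that $\Sigma=\operatorname{cov}(w)$ is positive definite. The covariance of $\nu$ and its inverse are then
$$\Lambda=X\Sigma X,\qquad K=L\Omega L .\tag{1}$$
The task is to find $\mathcal G$ from $K$, with $g$ and $\Sigma$ unknown.

Notice that an arbitrarily small correlation $\epsilon>0$ can defeat the spanning tree rules. On the path $0,1,2,3,4$, take $g_{01}=g_{23}=1$, $g_{12}=g_{34}=3/\epsilon$, and $\Omega=I-\epsilon(1_11_3^T+1_31_1^T)$. Then $K_{13}<0<K_{23}$, so the rule of [1] prefers $\{1,3\}$ to the line $\{2,3\}$. Similarly, let two leaves $2,3$ of bus $1$ have unit variances and correlation $\epsilon$. If $|z_{12}|<2\epsilon|z_{13}|$, then $\operatorname{var}(\nu_3-\nu_2)<\operatorname{var}(\nu_3-\nu_1)$, and the rule of [3] fails.

## IV. IDENTIFICATION ALGORITHM

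We say that $\Sigma$ is *$(\gamma,\mu)$-regular* if $\mu(\Sigma)\le\mu$ and $\eta_a\le\gamma\eta_b$ for all adjacent $a,b\in\mathcal V$.

**Assumption 3:** The grid has a single feeder, with unknown head $h$. For a known $\gamma\ge1$, the matrix $\Sigma$ is $(\gamma,\mu_0)$-regular, where $\mu_0=1/(2000\gamma^5)$.

The vector $L1_Q$ involves only the lines leaving $Q$, because the internal lines cancel. We try to detect the endpoints of these lines. Let $\epsilon=\gamma\mu_0$, and for nonempty $Q\subseteq\mathcal V$ define
$$\psi_Q(v)=\cos_K(1_Q,1_v),$$
$$\operatorname{in}(Q)=\arg\max_{v\in Q}\psi_Q(v),\qquad \operatorname{out}(Q)=\{v\in\mathcal V\setminus Q:\ \psi_Q(v)<-10\epsilon\},$$
with ties broken by index. We call $Q$ *thin* if it is connected in $\mathcal G$ and at most $10$ lines leave it.

**Lemma 4:** Under Assumption 3, $\operatorname{in}(\mathcal V)=h$. Moreover, for every thin $Q\subseteq\mathcal V\setminus\{h\}$:

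1. $\operatorname{out}(Q)$ is nonempty, and each of its buses is adjacent to $Q$;
2. if $\operatorname{out}(Q)=\{b\}$, then $\{\operatorname{in}(Q),b\}$ is a line.

*Proof:* For $a\in\mathcal V$ and $b\sim a$, let $d_{ab}=g_{ab}(\eta_a1_a-\eta_b1_b)$, omitting the second term if $b=0$. Let
$$c_Q=\operatorname{diag}(\eta)L1_Q=\sum_{a\in Q,\ b\notin Q,\ a\sim b}d_{ab},\qquad c_v=c_{\{v\}} .$$
By (1),
$$|1_Q^TK1_{Q'}-c_Q^Tc_{Q'}|\le\mu_0\|c_Q\|_1\|c_{Q'}\|_1 .$$
If $Q$ is thin, $c_Q$ has at most $20$ nonzero entries, so $\|c_Q\|_1\le\sqrt{20}\|c_Q\|$. For a bus $v$ of any degree, $\|c_v\|_1\le(1+\gamma)[c_v]_v\le2\gamma\|c_v\|$. Since $20\mu_0\le0.01$ and $4\gamma^2\mu_0\le0.002$, for thin $Q$ we obtain
$$\psi_Q(v)=\lambda_v\big(\varphi(v)+\delta_v\big),\qquad 0.99\le\lambda_v\le1.01,\quad|\delta_v|\le9\epsilon,\tag{2}$$
where $\varphi(v)$ is the Euclidean cosine between $c_Q$ and $c_v$.

We need two facts about a line $\{a,b\}$ with $a\in\mathcal V$:
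$$d_{ab}^Tc_a\ge\frac{\|d_{ab}\|\,\|c_a\|}{2\gamma^2},\tag{3}$$
$$d_{ab}^Tc_v\le0\quad\text{if }v\in\mathcal V\setminus\{a\}\text{ is on the same side of the line as }a.\tag{4}$$
For (3), observe that every $b'\sim a$ satisfies
$$d_{ab}^Td_{ab'}\ge g_{ab}g_{ab'}\eta_a^2\ge\|d_{ab}\|\|d_{ab'}\|/(1+\gamma^2).$$
Sum over $b'$ and apply the triangle inequality. For (4), observe that $c_v$ vanishes at $b$ and is nonpositive at $a$.

The set $\mathcal V$ is thin, and $c_{\mathcal V}=d_{h0}$. For this set $\varphi(h)\ge1/(2\gamma^2)$, while $\varphi(v)\le0$ for $v\ne h$. Hence (2) gives $\operatorname{in}(\mathcal V)=h$.

Now let $Q\subseteq\mathcal V\setminus\{h\}$ be thin. Suppose that $v\notin Q$ is not adjacent to $Q$. Then $c_Q$ vanishes at $v$, and both $c_Q$ and $c_v$ are nonpositive at the neighbors of $v$. Thus $\varphi(v)\ge0$, and $v\notin\operatorname{out}(Q)$ by (2).

Consider next a line $\{a,b\}$ with $a\in Q$ and $b\notin Q$. Since $Q$ is connected, $b$ is on the same side as $Q$ of every other line leaving $Q$, and it is not an endpoint of any of them. By (3), (4), and $d_{ab}=-d_{ba}$,
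$$\varphi(b)\le-\frac{\|d_{ab}\|}{2\gamma^2\|c_Q\|}.$$
If $b\notin\operatorname{out}(Q)$, then (2) gives $\varphi(b)\ge-20\epsilon$, and therefore $\|d_{ab}\|\le0.02\gamma^{-2}\|c_Q\|$. Ten such terms cannot sum to $c_Q$, so $\operatorname{out}(Q)$ is nonempty.

Finally, let $\operatorname{out}(Q)=\{b\}$, and let $a$ be the neighbor of $b$ in $Q$. Then $\|c_Q-d_{ab}\|\le0.18\gamma^{-2}\|c_Q\|$ and $\|d_{ab}\|\ge0.82\|c_Q\|$. By (3) and (4),
$$\varphi(a)\ge(0.41-0.18)\gamma^{-2},\qquad\varphi(v)\le0.18\gamma^{-2}\quad(v\in Q\setminus\{a\}).$$
Since $9\epsilon\le0.0045\gamma^{-2}$, equation (2) gives $\operatorname{in}(Q)=a$. ∎

Lemma 4 says nothing about sets that are not thin, and we do not know in advance which sets are thin. We therefore test each candidate line on many sets. The algorithm maintains a forest $F$ on $\mathcal V$, whose edges we call *links*. A link is *false* if it is not a line.

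**Definition 5:** A *proposal* $(S;a,b)$ consists of a component $S\not\ni h$ of $F$ and a new link $\{a,b\}$, with $a\in S$ and $b\in\mathcal V\setminus S$. Orient the links of $S$ toward $a$, and the new link toward $b$. Each $v\in S$ then has a successor $\pi(v)$. Let $D(v)\subseteq S$ consist of $v$ and the buses from which $v$ can be reached. The *test sets* of the proposal are:

- $D(v)$, for $v\in S$, with boundary link $\{v,\pi(v)\}$;
- $D(v)\setminus D(v')$, for $v\in S$ and $v'\in D(v)\setminus\{v\}$, with boundary links $\{v,\pi(v)\}$ and $\{v',\pi(v')\}$.

The proposal is *certified* if each test set $Q$ satisfies one of the following conditions.

- (C1) $\operatorname{out}(Q)$ is a single bus $o$, and $\{\operatorname{in}(Q),o\}$ is a boundary link of $Q$.
- (C2) $Q=D(v)\setminus D(v')$ and $\operatorname{out}(Q)=\{\pi(v),v'\}$.

**Lemma 6:** Under Assumption 3 the following hold.

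1. If $S=\mathcal T_a$, the links inside $S$ are its lines, and $b$ is the parent of $a$, then the proposal $(S;a,b)$ is certified.
2. Let a certified proposal have a false new link. Deleting the false links splits $S$ into *pieces*. At least one quarter of these pieces are not thin.

*Proof:* In the first case every test set is thin, and its boundary links are exactly the lines leaving it. Lemma 4 then gives (C1) or (C2).

In the second case, each piece is connected in $\mathcal G$ and has exactly one outgoing link, which is false. The pieces thus form a rooted tree.

A piece without children is a test set $D(v)$, so it satisfies (C1). If it were thin, Lemma 4 would make its boundary link a line. Hence no piece without children is thin.

Call a piece *special* if it is thin and has exactly one child. A special piece is a test set $P=D(v)\setminus D(v')$ with two false boundary links. By Lemma 4 it cannot satisfy (C1). It therefore satisfies (C2), and both $\pi(v)$ and $v'$ are adjacent to $P$ in $\mathcal G$.

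Suppose that the child $P'$ of $P$ is also special. Then $v'\in P'$ is adjacent to $P$, and $\pi(v')\in P$ is adjacent to $P'$. In a tree, two disjoint connected sets are joined by at most one line. That line must be $\{v',\pi(v')\}$, which contradicts the falsity of this link. So the child of a special piece is never special.

Let $k$ be the number of pieces that are not thin. At most $k$ pieces have no children, so fewer than $k$ have two or more children. Hence at most $2k$ pieces are not special. The special pieces have distinct children, none of them special, so they also number at most $2k$. ∎

These properties lead to the following procedure.

**Algorithm 1**

1. *Compute $K=\Lambda^{-1}$ and $h=\operatorname{in}(\mathcal V)$. Let $F_0$ have no links.*
2. *For $t=1,\dots,\lceil9\ln n\rceil+1$, start from a forest $F$ with no links, and do the following.*
   - *(a) While there is a certified proposal $(S;a,b)$ such that $\{a,b\}$ belongs to $F_{t-1}$ and is the only link of $F_{t-1}$ leaving $S$, add $\{a,b\}$ to $F$.*
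   - *(b) While there is any certified proposal, add its new link to $F$.*
   - *(c) Set $F_t=F$.*
3. *Return the last forest, together with $\{0,h\}$.*

**Theorem 7:** Under Assumptions 1 and 3, Algorithm 1 returns $\mathcal G$, whatever the order in which proposals are chosen. It uses $O(n^4\log n)$ arithmetic operations.

*Proof:* Let $f_t$ be the number of false links in $F_t$. We prove that $f_{t+1}\le\frac89f_t$.

Call a bus $a\in\mathcal V\setminus\{h\}$, and the line to its parent, *clean* if no false link of $F_t$ has an endpoint in $\mathcal T_a$. The descendants of a clean bus are clean.

*Step 1: every clean line belongs to $F_t$, and is inserted again in stage (a) of round $t+1$.*

Suppose that some clean line is missing from $F_t$. Choose a deepest one, say $\{a,b\}$ with $b$ the parent of $a$. All lines inside $\mathcal T_a$ are present and no false link touches $\mathcal T_a$, so $\mathcal T_a$ is a component. By Lemma 6, the proposal $(\mathcal T_a;a,b)$ is certified. Stage (b) of round $t$ could not have ended.

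The same argument applies at the end of stage (a) of round $t+1$. Indeed, at that moment $F\subseteq F_t$, and $\{a,b\}$ is the only link of $F_t$ leaving $\mathcal T_a$.

*Step 2: the false links of $F_{t+1}$ give many disjoint pieces that are not thin.*

Consider the proposals that insert false links in round $t+1$. Their sets $S$ are components of a growing forest, so they are nested or disjoint. Keep those with maximal $S$. Every false link of $F_{t+1}$ is the new link, or an internal link, of exactly one of them. Their pieces are therefore pairwise disjoint and $f_{t+1}$ in number. By Lemma 6, the number $k$ of these pieces that are not thin satisfies $f_{t+1}\le4k$.

*Step 3: no clean line leaves any of these pieces.*

Let $P$ be a piece of $(S;a,b)$. Just after the insertion of $\{a,b\}$, all links of $F$ leaving $P$ are false. If the insertion occurs in stage (b), all clean lines are already in $F$, and the claim follows.

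If it occurs in stage (a), every link of $F_t$ touching $S$ is in $F$. This is because $F_t$ is a forest containing $F$, and only $\{a,b\}$ leaves $S$ in $F_t$. Since clean lines belong to $F_t$, the claim follows again.

*Step 4: counting.*

Mark the endpoints of the false links of $F_t$, of which there are at most $2f_t$. At least $11$ lines leave a piece that is not thin, and at least $10$ of them lead away from the root. By Step 3, each of these leads to a subtree containing a mark.

In $\mathcal G$, contract each of the $k$ pieces to a node, and take the union of the paths from the root to the marks. This tree has at most $2f_t$ leaves, and it has $k$ nodes with at least $10$ children each. Hence $9k\le2f_t$, and $f_{t+1}\le\frac89f_t$.

Since $f_1<n$ and $9\ln(9/8)>1$, the last forest has no false links. By Step 1, it contains every line inside $\mathcal V$.

As for the cost, condition (C1) for $Q=S$ leaves at most one candidate link per component. At most $2n$ components occur in a round, each with $O(n^2)$ test sets. Once the vectors $K1_{D(v)}$ are accumulated, each test takes $O(n)$ operations. ∎

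Merging components through sums in which internal edges cancel is familiar from graph sketching [10], and the geometric decrease of the errors recalls the decoding of expander codes [11]. Here, however, the measurements cannot be designed, and the tree has no expansion. The decrease comes from Lemma 6 and from counting leaves.

The constant $\mu_0$ has not been optimized, but for $\gamma>1$ it cannot exceed $1/3$. Take the path $0,1,2$, and attach bus $3$ either to bus $1$ or to bus $2$ by a line of weight $g$. If the two grids have the same $\nu$, their injections satisfy
$$w'\to(w_1+w_3,\ w_2-w_3,\ w_3)\qquad\text{as }g\to0.$$
Let $\Sigma$ have unit diagonal and $\Sigma_{12}=\Sigma_{13}=-\Sigma_{23}=-\frac12$. Both $\Sigma$ and the limit of $\operatorname{cov}(w')$ are then $(1,\frac13)$-regular.

## V. COMMON FACTORS AND FINITE DATASETS

In this section the grid has a single feeder, $C$ is an absolute constant, and $0<\alpha<1$. We say that Assumption 3 holds *with margin* if $\Sigma$ is $(0.9\gamma,\mu_0/2)$-regular. Because the assumption is entrywise, it is enough to control $n^2$ quadratic forms, as in the Johnson–Lindenstrauss argument [12].

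**Lemma 8:** Let $\Sigma$ be $(\gamma',\mu')$-regular, $\Sigma'\succ0$, $\lambda>0$, and $\delta\le0.01$. Suppose that
$$|\lambda\,x^T\Sigma'^{-1}x-x^T\Omega x|\le\delta\,x^T\Omega x$$
for the $n^2$ vectors $1_a/\eta_a$ and $1_a/\eta_a\pm1_b/\eta_b$, $a<b$. Then $\Sigma'$ is $(1.02\gamma',\,1.02(\mu'+\delta))$-regular.

*Proof:* By polarization, the entry $(a,b)$ of $\lambda\Sigma'^{-1}$ differs from $\Omega_{ab}$ by at most $\delta\eta_a\eta_b$, also when $a=b$. The ratios of the $\eta$'s thus grow by a factor at most $\sqrt{(1+\delta)/(1-\delta)}$. The partial correlations are at most $(\mu'+\delta)/(1-\delta)$. ∎

We use the following consequence of [13, Lemma 1]. If the $\zeta_i$ are independent standard Gaussian variables, $0\le\lambda_i\le1$, $m=\sum\lambda_i$, and $0<\delta\le1$, then
$$\mathbb P\Big(\Big|\sum\lambda_i\zeta_i^2-m\Big|>\delta m\Big)\le2e^{-\delta^2m/8}.\tag{5}$$

Suppose now that each injection is the sum of a private fluctuation and a response to $r$ unobserved common factors, such as temperature or irradiance.

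**Corollary 9:** Let $\Sigma=\Delta(I+BB^T)\Delta$, where $B\in\mathbb R^{n\times r}$ and $\Delta$ is positive diagonal, with entries at adjacent buses within a factor $0.8\gamma$.

1. If the orthogonal projector onto the range of $B$ has diagonal entries at most $\mu_0/3$, then Assumption 3 holds with margin, however large $B$ is.
2. Let the columns of $B$ be independent standard Gaussian vectors multiplied by arbitrary constants, and let $r\le n-C\gamma^{10}\log(n/\alpha)$. Then Assumption 3 holds with margin with probability at least $1-\alpha$.

*Proof:* Let $A=(I+BB^T)^{-1}$. The matrix $I-A$ lies between $0$ and the projector in the semidefinite order. In the first case all its entries are therefore at most $\mu_0/3$ in absolute value, which gives the claim.

In the second case, the law of $A$ is invariant under orthogonal conjugation. Condition on its eigenvalues $\lambda_i\in(0,1]$, of which at least $n-r$ equal $1$. For fixed $y$, the ratio $y^TAy/\|y\|^2$ is distributed as $\sum\lambda_i\zeta_i^2/\sum\zeta_i^2$. By (5) with $\delta=\mu_0/10$, this ratio is within a factor $1\pm\mu_0/4$ of $\operatorname{tr}(A)/n$, except with probability $4e^{-\mu_0^2(n-r)/800}$. Take a union bound, and apply Lemma 8 to the $(0.8\gamma,0)$-regular matrix $\Delta^2$. ∎

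The diagonal entries of the projector average at most $r/n$. When they are all $O(r/n)$, the first case allows a number of factors proportional to $n$. For large $n$, taking $B$ to be a large multiple of $1_{\mathcal V}$ makes all ordinary correlations as close to one as desired.

Theorem 7 is deterministic, and the sample covariances satisfy $\hat\Lambda=X\hat\Sigma X$ exactly. The algorithm thus succeeds on every dataset for which $\hat\Sigma$ is $(\gamma,\mu_0)$-regular. In the *Gaussian model*, where the snapshots $\nu=Xw$ are independent and $w$ is Gaussian, this takes only logarithmically more data than are needed to invert $\hat\Lambda$.

**Corollary 10:** In the Gaussian model, let Assumption 3 hold with margin. From $N\ge n+C\gamma^{10}\log(n/\alpha)$ snapshots, Algorithm 1 applied to $\hat\Lambda$ returns $\mathcal G$ with probability at least $1-\alpha$.

*Proof:* For fixed $x\ne0$, the variable $(N-1)\,x^T\Omega x/(x^T\hat\Sigma^{-1}x)$ is chi-squared with $N-n$ degrees of freedom [14, Theorem 3.2.12]. Apply (5) with $\delta=\mu_0/10$, a union bound, and Lemma 8 with $\delta=\mu_0/4$. ∎

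**Proposition 11:** Let $\gamma=2$. There is $c_0>0$ such that, for all large $n$, every estimator using $N\le c_0n$ snapshots of the Gaussian model errs with probability at least $1/3$ on some grid satisfying Assumption 3 with margin.

*Proof:* Let $\mathcal G$ have head $1$, with leaves $2,\dots,n$ attached to it. Obtain $\mathcal G'$ by attaching bus $3$ to bus $2$ instead. Give all lines unit weight. Then $W=L'X$ equals the identity outside a fixed invertible $3\times3$ block.

Let $r=\lfloor c_0n\rfloor$, with $c_0\le1/16$, and let $B\in\mathbb R^{n\times r}$ be standard Gaussian. With probability tending to one, its rows have squared norm at most $2r$ by (5), and its least singular value is at least $\sqrt n/2$ by [15, Theorem II.13]. The projectors onto the ranges of $B$ and $WB$ then have diagonal entries $O(c_0)$. For small $c_0$ and every $\beta$, Corollary 9 applies both to $\mathcal G$ with loadings $\beta B$ and to $\mathcal G'$ with loadings $\beta WB$, taking $\Delta=I$.

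The two data matrices can be written as
$$X(\beta B\Phi+E)\qquad\text{and}\qquad X(\beta B\Phi+W^{-1}E),$$
where $\Phi\in\mathbb R^{r\times N}$ and $E\in\mathbb R^{n\times N}$ are standard Gaussian, independent of each other and of $B$. Since $N\le r$, the matrix $B\Phi$ has a density. By continuity of translations in $L^1$, the total variation distance between the two laws tends to zero as $\beta\to\infty$.

The error probability, averaged over $B$ and the two grids, is therefore at least $1/2-o(1)$ for large $\beta$. Hence it is at least $1/3$ for some admissible $B$ and one of the grids. ∎

## VI. AN EXACT CORRELATION THRESHOLD

When dependence is measured by $\rho$, the limit of identifiability can be found exactly. We drop Assumption 3, and allow an unknown number of feeders.

**Assumption 12:** For a known $\tau\in(0,1]$, we have $\sigma_b\ge\tau\sigma_a$ whenever $a\in\mathcal V$ is the parent of $b$.

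Let $\kappa=(2+\tau)/(2-\tau)$, and let $\mathcal J$ be the set of diagonal matrices with entries in $[-1,1]$. For any $M\succ0$,
$$\kappa\|x-y\|_M^2-\|x+y\|_M^2=2(\kappa+1)\Big[\frac\tau4\big(\|x\|_M^2+\|y\|_M^2\big)-x^TMy\Big].\tag{6}$$

**Lemma 13:** Let $\rho(\Sigma)\le\tau/2$. Then $J\Omega J\preceq\kappa\Omega$ for all $J\in\mathcal J$. Moreover, $x^T\Omega y\le\frac\tau2\|x\|_\Omega\|y\|_\Omega$ whenever $x_vy_v\le0$ for all $v$.

*Proof:* Applying (6) to vectors with disjoint supports gives $J\Sigma J\preceq\kappa\Sigma$ for every diagonal sign matrix $J$. Inverting and conjugating by $J$ gives $J\Omega J\preceq\kappa\Omega$. This extends to $\mathcal J$ by convexity of the norm.

For the second claim, scale $x$ and $y$ to equal norms. Since $|x_v+y_v|\le|x_v-y_v|$, we have $x+y=J(x-y)$ for some $J\in\mathcal J$. Now use (6). ∎

**Lemma 14:** Let $\rho(\Sigma)\le\tau/2$, let $a\ne b$, and set $c=\sigma_b1_b+(1-\tau)\sigma_a1_a$. If $y_b\ge\sigma_b$ and $y_a<-(1+\tau)\sigma_a$, then $\|y\|_\Omega^2>\kappa\|c\|_\Omega^2$.

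*Proof:* The vector $\ell=(1-\tau)1_b/\sigma_b-1_a/\sigma_a$ satisfies $\ell^Ty>2$ and
$$\|\ell\|_\Sigma^2\le1+(1-\tau)^2+\tau(1-\tau)=2-\tau.$$
By the Cauchy–Schwarz inequality, $\|y\|_\Omega^2>4/(2-\tau)$.

The multiple correlation of $w_v$ with the other injections is at most $\tau/2$, so $\sigma_v^2\Omega_{vv}\le1/(1-\tau^2/4)$. Together with Lemma 13, this gives
$$\|c\|_\Omega^2\le\frac{2-\tau}{1-\tau^2/4}=\frac4{2+\tau}.\qquad\blacksquare$$

The next procedure takes a reference bus $s$ and a set of buses $U$. It is first called with $(s,U)=(0,\mathcal V)$, where $\nu_0=0$. For $S\subseteq U$, let $K_S$ be the inverse covariance of $(\nu_v-\nu_s)_{v\in S}$.

**Algorithm 2**

1. *Join $a,b\in U$ unless some $J\in\mathcal J$ satisfies $J_{aa}=-1$, $J_{bb}=1$, and $JK_UJ\preceq\kappa K_U$.*
2. *In each component $S$ of the resulting graph, find the bus $h$ such that $\cos_{K_S}(1_S,x)\le\tau/2$ for all nonzero $x\ge0$ with $x_h=0$.*
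3. *For each such $S$ and $h$, output $\{s,h\}$. If $|S|>1$, call the procedure on $(h,S\setminus\{h\})$.*

By a Schur complement, the first test is a linear matrix inequality in $J$. The second is a projection onto a cone, that is, a nonnegative least squares problem. In total, $O(n^3)$ convex programs are solved.

**Theorem 15:** Let Assumptions 1 and 12 hold.

1. If $\rho(\Sigma)\le\tau/2$, then Algorithm 2 returns $\mathcal G$, for all line impedances.
2. Let $\rho'>\tau/2$. Take any tree $\mathcal G$ and any $\sigma$ satisfying Assumption 12 with equality at a leaf $b$ whose parent is $a\in\mathcal V$. Let $\mathcal G'$ be obtained by attaching $b$ to the PCC instead. There are impedances and injection covariances for $\mathcal G$ and $\mathcal G'$, both with standard deviations $\sigma$ and with $\rho<\rho'$, that give the same $\Lambda$.

*Proof:* For the first part it suffices to analyze the first call. Indeed, voltages relative to $h$ on $\mathcal T_h\setminus\{h\}$ obey (1) for the subgrid rooted at $h$, with a principal submatrix of $\Sigma$. The same holds for each feeder taken alone. The hypotheses are inherited in both cases.

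*Step 1 finds the feeders.* A sign matrix that is constant on each feeder commutes with $L$. By Lemma 13, it satisfies $JKJ\preceq\kappa K$. Hence buses in different feeders are not joined.

Now let $a\in\mathcal V$ be the parent of $b$, and let $J\in\mathcal J$ have $J_{aa}=-1$ and $J_{bb}=1$. Put $x=Xc$, with $c$ as in Lemma 14. Then $x\ge0$, $x_a>0$, $x$ is constant on $\mathcal T_b$, and $g_{ab}(x_b-x_a)=\sigma_b$. Therefore $y=LJx$ satisfies
$$y_b\ge g_{ab}(x_b+x_a)>\sigma_b,$$
$$y_a=-c_a-\sum_{v\in\mathcal V,\ v\sim a}g_{av}(1+J_{vv})x_v\le-c_a-2g_{ab}x_b<-(1+\tau)\sigma_a .$$
Lemma 14 gives $\|Jx\|_K^2>\kappa\|x\|_K^2$. Thus $a$ and $b$ are joined.

*Step 2 finds the head.* Consider a single feeder $S$ with head $a$, so that $L1_S=g_{0a}1_a$. If $x\ge0$ and $x_a=0$, then $(Lx)_a\le0$. By Lemma 13, $a$ passes the test.

Any other candidate lies in $\mathcal T_b$ for some child $b$ of $a$. The vector $x=(\sigma_b/g_{ab})1_{S\setminus\mathcal T_b}$ is nonnegative and vanishes at this candidate. It satisfies $Lx=\lambda1_a-\sigma_b1_b$ with $\lambda>\sigma_b\ge\tau\sigma_a$.

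Let $x'$ be the positive multiple of $1_S$ with $Lx'=(\lambda+(1-\tau)\sigma_a)1_a$. Then $L(x'-x)=c$, while $y=-L(x'+x)$ satisfies the hypotheses of Lemma 14. Hence $\|x'+x\|_{K_S}^2>\kappa\|x'-x\|_{K_S}^2$. By (6), $\cos_{K_S}(1_S,x)>\tau/2$, and the candidate fails.

*Sharpness.* Give $w$ the standard deviations $\sigma$, correlation $-\tau/2$ between $w_a$ and $w_b$, and no other correlation. Then $\rho(\Sigma)=\tau/2$. The same $\nu$ arises in $\mathcal G'$ from the injections
$$w'_a=w_a+w_b,\qquad w'_b=\frac{g'_{0b}}{g_{ab}}(w_b+g_{ab}\nu_a),\qquad w'_v=w_v\ \text{ otherwise}.$$
Since $\sigma_b=\tau\sigma_a$, the variable $w_a'$ has standard deviation $\sigma_a$ and correlation $\tau/2$ with $w_b$. Choose $g'_{0b}$ so that $w'_b$ has standard deviation $\sigma_b$.

As a function of $w$, the signal $\nu_a$ does not depend on $g_{ab}$. Hence $w'_b\to w_b$ in mean square as $g_{ab}\to0$, and $\rho(\operatorname{cov}(w'))\to\tau/2$. ∎

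## VII. CONCLUSIONS

For radial grids with uniform R/X ratio, identification from voltage magnitudes does not require uncorrelated demands. On a single feeder with comparable residual fluctuations at adjacent buses, a constant bound on partial correlations suffices for recovery in polynomial time. In the Gaussian model, and with a margin, this takes a number of snapshots of optimal order. For canonical correlations and an unknown number of feeders, the threshold is exactly $\tau/2$.

The results are theoretical, and no simulations are reported. The constant in Assumption 3 is small, so Corollary 9 becomes informative only for very large feeders, and the best constant remains unknown. Meter noise, unmetered buses, and nonuniform R/X ratios are not covered.
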